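# Sharp Convergence of Gradient Multi-Normalization with Any Number of Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

MultiNorm (Scetbon et al., 2025) pre-processes a gradient by normalizing it cyclically with respect to several norms. Its convergence theorem asserts, for two norms and without a rate, that the iterates approach the set of common fixed points. We show that this assertion needs additional hypotheses, and we replace it with a sharp theorem for any number of norms. The theorem applies to compatible block norms, which include the norms of SWAN and SinkGD and those of frame, operator and tensor scaling. If a common fixed point exists, then from almost every gradient the whole sequence converges to one. After $n$ steps, the normalization error of the last iterate is $O(1/n)$ and its distance to the limit is $O(1/\sqrt n)$, with explicit non-asymptotic constants. Moreover, either the convergence is linear or both orders are exact, and we determine which case occurs. In particular, the sharp $O(1/n)$ rate recently proved for the Sinkhorn algorithm extends to any number of marginals and to non-commuting scalings.

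## 1. Introduction

Many recent optimizers for large language models normalize each gradient matrix before using it. Scetbon et al. (2025) unify several of them in the MultiNorm procedure, which cycles through the normalizations associated with $K$ norms. SWAN (Ma et al., 2024) corresponds to the row and spectral norms, and SinkGD to the row and column norms. Their main result, Theorem 3.6, concerns $K=2$ and states that the distance from the iterates to the set $\mathcal F$ of common fixed points tends to zero.

That statement does not say whether the iterates converge, how many steps are needed, or what happens for $K\ge3$. It also fails in its stated generality (Section 2.2), so an improvement must first identify norms and gradients for which it is true.

**Contributions.** We settle these questions for a class that contains both pairs of norms used by Scetbon et al. (2025).

- **Convergence for any number of norms.**
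  1. If the gradient has positive capacity, the whole sequence converges to a point of $\mathcal F$. When $\mathcal F\neq\emptyset$, this covers almost every gradient.
  2. If the capacity is zero, the iterates stay at a uniformly positive distance from $\mathcal F$ for as long as they are uniquely defined.
- **Sharp rates.**
  1. We prove global bounds of order $1/n$ for the normalization error of the last iterate, $n^{-1/2}$ for the distance to the limit, and $n^{-3/2}$ for the change over one sweep.
  2. The convergence is linear when the infimum defining the capacity is attained. Otherwise the orders $1/n$ and $n^{-1/2}$ are exact.

### 1.1 Related Work

**Gradient Normalization.** Bernstein & Newhouse (2024) describe optimizers through normalization under one norm. Compositions of normalizations appear in Aurora (Dewulf et al., 2026), which alternates row normalization and orthogonalization, and in TensorChain (Kim et al., 2026), whose inner loop cycles through the three axes of a tensor. We study the normalization loop, not the training run that calls it.

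**Matrix Scaling.** Sinkhorn & Knopp (1967) prove convergence for two marginals, and Csiszár (1975) for any number of marginals on a finite set. For two marginals the rate is linear when an exact scaling exists (Soules, 1991). When only approximate scalings exist, the marginal error is $\Omega(1/n)$ (Qu et al., 2025) and $O(1/n)$ (Wang, 2026). Wang leaves the multi-marginal case open.

**Frame, Operator and Tensor Scaling.** Cyclic whitening goes back to Verstraete et al. (2003) and Gurvits (2004). The standard capacity argument finds some iterate with error $O(n^{-1/2})$ (Bürgisser et al., 2018). For Tyler's iteration, a case with $K=2$, Holmes (2026) obtains exact asymptotics at a unique critical subspace and reports a rate dichotomy from a companion paper. Haiden et al. (2023) and Lam (2026) study the asymptotics of the corresponding continuous flows. We use the norm-minimization viewpoint of Kempf & Ness (1979) and the duality inequality of Bürgisser et al. (2019). To our knowledge, no sharp last-iterate rate or rate classification has been published for cyclic whitening with $K\ge3$.

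**Alternating Projection.** Transversal manifolds give local linear convergence (Lewis & Malick, 2008). For two sets, Łojasiewicz-type arguments give rates with a problem-dependent exponent (Noll & Rondepierre, 2016). We need no transversality and we determine the exponent. From this literature we borrow the fact that projections onto sets of positive reach are almost nonexpansive (Federer, 1959; Luke et al., 2018).

## 2. Background

### 2.1 From One Norm to MultiNorm

The normalized projection of a norm $g$ on $\mathbb R^d$ is $\mathcal P_g(x)\in\arg\max_{g(z)=1}\langle x,z\rangle$. We say that a *tie* occurs when the maximizer is not unique. Given norms $g_1,\dots,g_K$ and a gradient $x_0\neq 0$, MultiNorm computes

$$x_{n+1}=\mathcal P_{g_i}(x_n),\qquad i=1+(n\bmod K).\tag{1}$$

A *sweep* is a run of $K$ consecutive steps. The target set is
$$\mathcal F=\{x:\ \mathcal P_{g_i}(x)=x\text{ for all }i\}.$$

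Scetbon et al. (2025) assume that all values of all the $\mathcal P_{g_i}$ have the same Euclidean length. This must refer to a choice among tied maximizers. Indeed, every point with $g(z)=1$ is a maximizer for some $x$, so imposing the condition on all maximizers would leave only multiples of the Euclidean norm.

### 2.2 On the Need for Additional Hypotheses

**Example 2.1.** In $\mathbb R^2$, let the unit ball of $g_1$ be the square whose vertices lie on the unit circle at angles $0^\circ,90^\circ,180^\circ,270^\circ$. Let the unit ball of $g_2$ be the rectangle with vertices on that circle at $0^\circ,60^\circ,180^\circ,240^\circ$. Each projection returns a nearest vertex, so the assumption above holds, and $\mathcal F=\{\pm(1,0)\}$. From any initial angle in $(45^\circ,135^\circ)$, the iterates alternate between $90^\circ$ and $60^\circ$ without ties. Hence $d(x_n,\mathcal F)\ge1$ for all $n\geq1$.

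This contradicts Theorem 3.6 of Scetbon et al. (2025). In their proof, the quantity $\langle x_2,\mathcal P_{g_1}(x_2)\rangle$ at a cluster point $x_2$ is replaced by $\langle x_2,\mathcal P_{g_2}(x_2)\rangle$, and the two need not agree.

## 3. Multi-Normalization with Block Norms

**Notations.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the spectral norm, and $[H,H']=HH'-H'H$.

### 3.1 Block Norms and Capacity

Identify $\mathbb R^d$ isometrically with $\bigoplus_b\mathbb R^{p_b\times q_b}$, where $p_b\le q_b$, and write $x=(X_b)_b$. A *block norm* is a norm of the form
$$g(x)=\max_b\frac{\|X_b\|_{\rm op}}{w_b},\qquad w_b>0,\qquad\sum_bp_bw_b^2=1.$$
The last condition only fixes the scale. Up to scale, the Euclidean, $\ell_\infty$, row, column and spectral norms are block norms.

Let $\mathcal M_g=\{y:\ Y_bY_b^\top=w_b^2I\text{ for all }b\}$, a subset of the unit sphere. The polar decompositions
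$$X_b=S_bY_b,\qquad S_b=(X_bX_b^\top)^{1/2}/w_b,\tag{2}$$
give a maximizer $y=\mathcal P_g(x)\in\mathcal M_g$. It is unique exactly when every $X_b$ has rank $p_b$. We break ties inside $\mathcal M_g$. Thus $\mathcal P_g(x)$ is a nearest point of $\mathcal M_g$ to $x$, and the assumption of Section 2.1 holds.

Let $\mathcal A_g$ be the space of operators $A:(X_b)\mapsto(A_bX_b)$ with each $A_b$ symmetric. Put
$$\tau(A)=\sum_bw_b^2\operatorname{tr}A_b,\qquad\mathcal H_g=\{A\in\mathcal A_g:\ \tau(A)=0\}.$$
A vector $y$ lies in $\mathcal M_g$ if and only if $\langle Ay,y\rangle=\tau(A)$ for all $A\in\mathcal A_g$.

Now take block norms $g_1,\dots,g_K$, each with its own decomposition of $\mathbb R^d$. Write $\mathcal M_i$ and $\mathcal H_i$ for the associated objects, $w\in(0,1]$ for the smallest of all the weights, and $\mathcal H=\mathcal H_1+\dots+\mathcal H_K$. Since $\tau(I)=1$,
$$\mathcal F=\bigcap_i\mathcal M_i=\{z:\ \|z\|=1,\ \langle Hz,z\rangle=0\text{ for all }H\in\mathcal H\}.\tag{3}$$

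**Assumption 3.1 (Compatibility).** For all $H,H',H''\in\mathcal H$, we have $[H,[H',H'']]\in\mathcal H$.

**Remark 3.2.** Each $\mathcal H_i$ has this property, because its double commutators are symmetric and traceless on every block. The assumption therefore holds whenever any two of the $\mathcal H_i$ either commute elementwise or are nested. This covers:

- any list of row, column and spectral norms, on matrices of any shape;
- any list of norms $\max_b\|x_b\|/w_b$ defined by partitions of the coordinates;
- the spectral norms of any set of mode unfoldings of a tensor, provided each has at least as many columns as rows.

The two norms of Example 2.1 are block norms, so compatibility cannot be dropped from our theorem.

We make Assumption 3.1 from now on. Define the *capacity* and, for $x\neq0$, the *gap*:
$$\operatorname{cap}(x)=\inf_{H\in\mathcal H}\|e^Hx\|,\qquad\Delta(x)=2\log\frac{\|x\|}{\operatorname{cap}(x)}\in[0,\infty].$$
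We measure the failure of normalization by
$$\rho(x)=\max_i\|x-\mathcal P_{g_i}(x)\|,\qquad\mu(x)=\max_i\ \max_{H\in\mathcal H_i,\ \|H\|_{\rm op}\le1}\langle Hx,x\rangle.$$
Note that $|g_i(x)-1|\le\rho(x)/w$. The identity $\langle Hx,x\rangle-\langle Hy,y\rangle=\langle H(x-y),x+y\rangle$ shows that, on the unit sphere, $\mu$ is $2$-Lipschitz and $\mu\le2\rho$.

Finally, let $\gamma$ be the largest number in $[0,1]$ such that
$$\gamma\,\big(\|x\|^2-\operatorname{cap}(x)^2\big)\le\mu(x)\qquad\text{for all }x.\tag{4}$$
It depends only on the norms.

### 3.2 On the Convergence of MultiNorm

All proofs are in the Appendix. The first lemma adapts the duality theorem of Bürgisser et al. (2019) to our setting.

**Lemma 3.3.** *We have $\operatorname{cap}(e^Hx)=\operatorname{cap}(x)$ for all $H\in\mathcal H$, and $\gamma>0$.*

The second lemma describes one step. Part (a) is a positive-reach inequality, and part (c) is the usual progress bound for scaling algorithms.

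**Lemma 3.4.** *Let $\|x\|=1$ and $y=\mathcal P_{g_i}(x)$.*

*(a) For all $y'\in\mathcal M_i$, we have $|\langle x-y,y'-y\rangle|\le\frac1{2w}\|x-y\|\,\|y'-y\|^2$.*

*(b) If there is no tie, then $x=Sy$, where $S$ is a positive multiple of $e^H$ for some $H\in\mathcal H_i$, and $\|S\|_{\rm op}\le1+\|x-y\|/w$.*

*(c) If $\operatorname{cap}(x)>0$, then there is no tie and $\Delta(y)\le\Delta(x)-\|x-y\|^2$.*

Next, the gap is comparable to the squared distance to $\mathcal F$, even near the singular points of $\mathcal F$.

**Lemma 3.5.** *For every unit vector $x$, with the convention $d(x,\emptyset)=\infty$,*
$$\frac\gamma3\big(1-e^{-\Delta(x)}\big)\le d(x,\mathcal F)^2\le\Delta(x).$$

Write $s_n=\|x_{n+1}-x_n\|$. For $K=2$ these lengths are nonincreasing for $n\geq1$, so a bound on their average controls the last one. For $K\ge3$ this monotonicity can fail. The following lemma replaces it.

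**Lemma 3.6.** *Let $m\ge0$ and $L\ge1$ be integers. Suppose that $\sum_{k\ge m}s_k^2\le\delta$ and $16KL\delta\le w^2$. Then, for $n=m+LK$,*
$$\rho(x_n)^2\le\frac{50K^3\delta}{L},\qquad\|x_{n+K}-x_n\|^2\le\frac{16K^2\delta}{L^2}.$$

We can now state the main result. The iteration ignores the length of $x_0$, so we take $\|x_0\|=1$.

**Theorem 3.7.** *Let $K\geq1$, let $g_1,\dots,g_K$ be block norms satisfying Assumption 3.1, and let $(x_n)$ be given by (1). Put $C=2^{12}K^4/(\gamma w)^2$.*

*(i) If $\operatorname{cap}(x_0)>0$, then no tie occurs and $x_n$ converges to a point $x_\infty\in\mathcal F$. For every $n\ge1$, with $\varepsilon_n=C(1+\Delta(x_0))/n$,*
$$\rho(x_n)\le\varepsilon_n,\qquad d(x_n,\mathcal F)\le\varepsilon_n^{1/2},\qquad\|x_{n+K}-x_n\|\le\varepsilon_n^{3/2},$$
$$\|x_n-x_\infty\|\le3C\gamma^{-1/2}\,d(x_n,\mathcal F).$$

*(ii) If the infimum defining $\operatorname{cap}(x_0)$ is attained, then $\|x_n-x_\infty\|=O(\lambda^n)$ for some $\lambda\in(0,1)$.*

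*(iii) If this infimum is positive and not attained, then*
$$\rho(x_n)=\Theta(1/n),\qquad d(x_n,\mathcal F)=\Theta(n^{-1/2}),\qquad\|x_n-x_\infty\|=\Theta(n^{-1/2}).$$

*(iv) If $\operatorname{cap}(x_0)=0$, then $d(x_n,\mathcal F)\ge\sqrt{\gamma/3}$ whenever the first $n$ steps are free of ties.*

*(v) If $\mathcal F\ne\emptyset$, the vectors of capacity zero lie in the zero set of a nonzero polynomial. Hence (i) applies to almost every gradient.*

The constants in (ii) and (iii) may depend on $x_0$. The bounds in (i) depend on $x_0$ only through the logarithm of its capacity.

**Remark 3.8.** Among runs without ties, $d(x_n,\mathcal F)\to0$ holds if and only if $\operatorname{cap}(x_0)>0$. After a tie, the theorem applies afresh from the selected iterate.

**Remark 3.9.** In case (iii) the path $(x_n)$ has infinite length, because $\rho(x_n)\le s_n+\dots+s_{n+K-1}$. The sequence $(x_{LK})_L$ of outputs of MultiNorm nevertheless has finite length, by (i).

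## 4. Sinkhorn and Tensor Scaling as Special Cases

**SinkGD.** For the row and column norms on $p\times q$ matrices, $w^2=1/\max(p,q)$. Appendix A.6 shows that
$$\gamma\ge\frac1{2\operatorname{lcm}(p,q)},\qquad\Delta(X)\le2\log\frac{\max|X_{ij}|}{\min|X_{ij}|},\tag{5}$$
so $C$ is polynomial in the dimensions.

Cases (iii) and (iv) both occur. For $X=\frac1{\sqrt3}\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$, the values of $\|e^HX\|^2$ are $(e^a+e^{-a}+e^b)/3$ with $a,b\in\mathbb R$. Their infimum $2/3$ is not attained, so the orders $1/n$ and $n^{-1/2}$ in (i) cannot be improved. A $3\times3$ matrix whose nonzero entries are exactly its first row and first column produces no ties. Its support is preserved and carries no point of $\mathcal F$, so it falls under (iv).

**Multi-Marginal Sinkhorn.** Let $\pi_0$ be a probability vector on a finite set. Fix $K$ partitions of this set and positive probability vectors $\nu_1,\dots,\nu_K$ on their cells. Take $x_0=\sqrt{\pi_0}$ and $g_i(x)=\max_b\|x_b\|/\sqrt{\nu_i(b)}$. The entrywise squares $\pi_n$ of $x_n$ are then the cyclic Sinkhorn iterates.

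**Corollary 4.1.** *Suppose that some $\pi^*$ has the marginals $\nu_1,\dots,\nu_K$ and is supported in the support of $\pi_0$. Then, for all $n\ge1$, each marginal of $\pi_n$ is within $2C(1+\mathrm{KL}(\pi^*\|\pi_0))/n$ of its target in $\ell_1$.*

This gives the multi-marginal rate asked about by Wang (2026).

**Tensor Scaling.** Theorem 3.7 also applies to cyclic whitening of the modes of a tensor. Consider the $2\times2\times2\times2$ tensor $T$ with equal nonzero entries at $1111$, $1122$ and $2222$, and zeros elsewhere. The Gram matrices of its unfoldings stay diagonal, and the iteration reproduces the triangular example above with each projection applied twice. Thus $T$ falls under (iii). The case that occurs is invariant under scalings (Appendix A.1). Hence the exact orders in (iii) hold for every $(A_1\otimes\dots\otimes A_4)T$ with positive definite $A_i$, although the whitening matrices then need not commute.

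**Conclusion.** For compatible block norms and positive capacity, MultiNorm converges either linearly or with normalization error of exact order $1/n$, whatever the number of norms. We have not optimized $C$. The constant $\gamma$ is a variant of the weight margin, which can be exponentially small for tensors (Franks & Reichenbach, 2021). The best dependence on the dimensions, and the behavior of incompatible families, are left open.

## Appendix A. Proofs

### A.1 Proof of Lemma 3.3

The first two steps are standard Lie theory. The third follows the argument of Bürgisser et al. (2019).

**The scaling group.** We use the following theorem of Mostow (1955). If a linear space $\mathcal H$ of real symmetric matrices satisfies $[H,[H,H']]\in\mathcal H$ for all $H,H'\in\mathcal H$, then $e^He^{H'}e^H\in\exp\mathcal H$ for all $H,H'\in\mathcal H$.

Let $G$ be the closure in $GL_d(\mathbb R)$ of the group generated by $\exp\mathcal H$, and let $U$ be its compact subgroup of orthogonal matrices. By Mostow's theorem, induction and passage to the limit, $h^\top h\in\exp\mathcal H$ for every $h\in G$. Polar decomposition then gives
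$$G=U\exp\mathcal H,\qquad\operatorname{cap}(x)=\inf_{h\in G}\|hx\|.$$
So the capacity is constant on $G$-orbits, and so is the property that the infimum is attained.

Let $[\mathcal H,\mathcal H]$ be the span of the commutators of elements of $\mathcal H$. It consists of skew-symmetric matrices. By Assumption 3.1 and the Jacobi identity, $\mathfrak g=\mathcal H+[\mathcal H,\mathcal H]$ is a Lie algebra. Conjugation by $G$ preserves $\mathfrak g$, so conjugation by $U$ preserves its symmetric part $\mathcal H$. The Lie algebra of the closed group $G$ contains $\mathcal H$, and hence $\mathfrak g$. Therefore $e^Z\in U$ for $Z\in[\mathcal H,\mathcal H]$.

**Reduction to diagonal matrices.** Fix a maximal subspace $\mathcal D\subset\mathcal H$ of commuting matrices. Choose an orthonormal basis $(\xi_j)$ and linear forms $\omega_j$ with $D\xi_j=\omega_j(D)\xi_j$ for $D\in\mathcal D$. Choose $D_0\in\mathcal D$ at which distinct forms $\omega_j$ take distinct values.

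Given $H\in\mathcal H$, let $D=OHO^\top$ maximize $\operatorname{tr}(DD_0)$ over $O\in U$, and put $Z=[D,D_0]$. Differentiating along $e^{tZ}O$ gives
$$0=\operatorname{tr}([Z,D]D_0)=\operatorname{tr}Z^2=-\|Z\|^2.$$
Thus $D$ commutes with $D_0$, and hence with all of $\mathcal D$. By maximality of $\mathcal D$, we get $D\in\mathcal D$.

**Positivity of $\gamma$.** Call a set $J$ of indices *unbalanced* if $0\notin\operatorname{conv}\{\omega_j:j\in J\}$. For each such $J$, use separation to fix $D_J\in\mathcal D$ with $\omega_j(D_J)\ge1$ for all $j\in J$. Take $D_\emptyset=0$.

Let $\|x\|=1$ and $H\in\mathcal H$, with $O$ and $D$ as above. Put $\alpha_j=\langle Ox,\xi_j\rangle^2$. Among vectors $\beta$ with $0\le\beta\le\alpha$ and $\sum\beta_j\omega_j=0$, choose one maximizing $\sum\beta_j$. The set $J=\{j:\beta_j<\alpha_j\}$ is unbalanced, since otherwise $\beta$ could be increased. We have
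$$\|e^Hx\|^2=\sum_j\alpha_je^{2\omega_j(D)}\ge\sum_j\beta_j(1+2\omega_j(D))=\sum_j\beta_j\ge\sum_{j\notin J}\alpha_j,\tag{6}$$
$$1-\sum_j\beta_j\le\sum_j(\alpha_j-\beta_j)\,\omega_j(D_J)=\langle O^\top D_JOx,x\rangle.$$
The matrices $O^\top D_JO$ form a bounded subset of $\mathcal H$. So there is $R\ge1$ such that each of them can be written as $\sum_iH_i$ with $H_i\in\mathcal H_i$ and $\sum_i\|H_i\|_{\rm op}\le R$. It follows that $1-\|e^Hx\|^2\le R\mu(x)$. Taking the supremum over $H$ and using homogeneity gives $\gamma\ge1/R$. ∎

### A.2 Proof of Lemma 3.4

Let $S\in\mathcal A_{g_i}$ be given by (2), and put $A=S-I$. Then $x-y=Ay$ and
$$\|x-y\|^2=\tau(A^2)\ge w^2\|A\|_{\rm op}^2.$$

(a) Since $\langle Ay',y'\rangle=\tau(A)=\langle Ay,y\rangle$, we have $2\langle Ay,y'-y\rangle=-\langle A(y'-y),y'-y\rangle$. The bound on $\|A\|_{\rm op}$ gives the claim.

(b) Without a tie, $S$ is positive definite. Then $S=e^{\tau(\log S)}e^H$ with $H=\log S-\tau(\log S)I\in\mathcal H_i$, and $\|S\|_{\rm op}\le1+\|A\|_{\rm op}$.

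(c) Suppose that $\xi^\top X_b=0$ for a unit vector $\xi$. Let $\Pi\in\mathcal A_{g_i}$ act as $\xi\xi^\top$ on block $b$ and as zero elsewhere. Then $H=\Pi-w_b^2I\in\mathcal H_i$ and $e^{tH}x=e^{-tw_b^2}x\to0$. So positive capacity excludes ties.

By (b) and Lemma 3.3, $\operatorname{cap}(x)=e^{\tau(\log S)}\operatorname{cap}(y)$. Hence
$$\Delta(x)-\Delta(y)=-2\tau(\log S)\ge-2\tau(S-I)=2-2\langle x,y\rangle=\|x-y\|^2.\qquad∎$$

### A.3 Proof of Lemma 3.5

**Upper bound.** Bounding this distance through the capacity is an idea from work on the Paulsen problem (Kwok et al., 2018). We give a direct argument.

Assume $\operatorname{cap}(x)>0$, and choose $H_j\in\mathcal H$ such that $y_j=e^{H_j}x$ satisfies $\|y_j\|\to\operatorname{cap}(x)$. Replace $H_j$ by $tH_j$, where $t\in[0,1]$ minimizes $\|e^{tH_j}x\|$. After this replacement, $\langle H_jy_j,y_j\rangle\le0$. Since $e^{-H_j}\succeq I-H_j$,
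$$\langle x,y_j\rangle=\langle e^{-H_j}y_j,y_j\rangle\ge\|y_j\|^2.$$
A cluster point $y$ therefore satisfies $\|y\|=\operatorname{cap}(x)$ and $\langle x,y\rangle\ge\|y\|^2$. It has minimal norm in the $G$-invariant set $\overline{Gx}$, so $\langle Hy,y\rangle=0$ for all $H\in\mathcal H$. By (3), $z=y/\|y\|$ lies in $\mathcal F$, and
$$\|x-z\|^2\le2-2\operatorname{cap}(x)\le\Delta(x).$$

**Lower bound.** Fix $z\in\mathcal F$ and put $t=\gamma/(1+\gamma)$. Let $y$ minimize, over $\overline{Gx}$, the function
$$\|y-(1+t)z\|^2=(1+t)\|y-z\|^2-t\|y\|^2+t(1+t).$$
Comparing its values at $y$ and $x$, and using $(1+t)/t=2+1/\gamma$, gives
$$\|y\|^2\ge1+(2+1/\gamma)\big(\|y-z\|^2-\|x-z\|^2\big).$$
For $H\in\mathcal H$, stationarity along $s\mapsto e^{sH}y$ gives $\langle Hy,y\rangle=(1+t)\langle Hy,z\rangle$. Since $\langle Hz,z\rangle=0$,
$$\langle H(y-z),y-z\rangle=-\frac{1-t}{1+t}\langle Hy,y\rangle.$$
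Hence $\mu(y)\le(1+2\gamma)\|y-z\|^2$. Now apply (4) to points of $Gx$ tending to $y$. They all have capacity $\operatorname{cap}(x)$, and $\mu$ is continuous, so
$$\operatorname{cap}(x)^2\ge\|y\|^2-\mu(y)/\gamma\ge1-(2+1/\gamma)\|x-z\|^2.$$
Since $\operatorname{cap}(x)^2=e^{-\Delta(x)}$ and $2+1/\gamma\le3/\gamma$, the claim follows. ∎

### A.4 Proof of Lemma 3.6

Put
$$v_k=x_{k+1}-x_k,\qquad u_k=x_{k+K}-x_k,\qquad f_k=u_{k+1}-u_k=v_{k+K}-v_k.$$
By Cauchy–Schwarz, any $LK$ of the numbers $s_k$ with $k\ge m$ sum to at most $\sqrt{LK\delta}\le w/4$.

**A decreasing energy.** The points $x_{k+1}$ and $x_{k+K+1}$ are projections onto the same $\mathcal M_i$. Lemma 3.4(a) gives
$$|\langle v_k,u_{k+1}\rangle|\le\frac{s_k}{2w}\|u_{k+1}\|^2,\qquad|\langle v_{k+K},u_{k+1}\rangle|\le\frac{s_{k+K}}{2w}\|u_{k+1}\|^2.\tag{7}$$
With $\eta_k=(s_k+s_{k+K})/w$, it follows that
$$\|u_k\|^2=\|u_{k+1}-f_k\|^2\ge(1-\eta_k)\|u_{k+1}\|^2+\|f_k\|^2.$$
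For $m\le k\le m+LK$, let $Q_k=\|u_k\|^2\prod_{j=m}^{k-1}(1-\eta_j)$. The $\eta_j$ in this product sum to at most $1/2$, so the product lies in $[1/2,1]$. Therefore
$$\tfrac12\|u_k\|^2\le Q_k\le\|u_k\|^2,\qquad Q_k-Q_{k+1}\ge\tfrac12\|f_k\|^2,\tag{8}$$
where the second inequality holds for $k<m+LK$.

**Decay of the energy.** Let $I_t=\{m+tK,\dots,m+tK+K-1\}$, and define nonnegative numbers by
$$a_t^2=\sum_{k\in I_t}s_k^2,\qquad b_t^2=\sum_{k\in I_t}\|f_k\|^2,\qquad E_t=Q_{m+tK}.$$
Then $\sum_ta_t^2\le\delta$, and $b_t^2\le2(E_t-E_{t+1})$ for $t<L$.

Fix $t<L$ and let $j=m+tK$. For $k\in I_t$, we have $\|u_{k+1}\|^2\le2\|u_j\|^2$ by (8), and $\|u_{k+1}-u_j\|\le\sqrt K\,b_t$. Using $u_j=\sum_{k\in I_t}v_k$ and (7),
$$\|u_j\|^2=\sum_{k\in I_t}\langle v_k,u_{k+1}\rangle+\sum_{k\in I_t}\langle v_k,u_j-u_{k+1}\rangle\le\tfrac14\|u_j\|^2+Ka_tb_t.$$
Thus $E_t\le2Ka_tb_t$, and so
$$E_t^2\le8K^2a_t^2\,(E_t-E_{t+1}).$$
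Let $1\le\ell\le L$ and suppose $E_\ell>0$. For $t<\ell$ we then have $a_t>0$ and $1/E_{t+1}-1/E_t\ge1/(8K^2a_t^2)$. By Cauchy–Schwarz, $\sum_{t<\ell}a_t^{-2}\ge\ell^2/\delta$. Hence
$$E_\ell\le8K^2\delta/\ell^2,$$
which also holds if $E_\ell=0$. Taking $\ell=L$ and using (8) proves the second bound of the lemma.

**The last sweep.** Take $\ell=\lceil L/2\rceil$. Then $\sum_{t=\ell}^{L-1}b_t^2\le2E_\ell\le64K^2\delta/L^2$. The triangle inequality in $(\mathbb R^d)^K$ gives $|a_{t+1}-a_t|\le b_t$. Therefore
$$a_L\le\min_{\ell\le t\le L}a_t+\sum_{t=\ell}^{L-1}b_t\le\sqrt{2\delta/L}+4K\sqrt{2\delta/L}\le5K\sqrt{2\delta/L}.$$
For any $n$, each $\mathcal M_i$ contains one of $x_{n+1},\dots,x_{n+K}$, so
$$\rho(x_n)\le s_n+\dots+s_{n+K-1}.\tag{9}$$
For $n=m+LK$ this gives $\rho(x_n)^2\le Ka_L^2\le50K^3\delta/L$. ∎

### A.5 Proof of Theorem 3.7

Write $\Delta_n=\Delta(x_n)$ and $B=16K^2/\gamma^2$, so that $C=256K^2B/w^2$. We repeatedly use $1-e^{-t}\ge\frac12\min(t,1)$ for $t\geq0$.

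#### Proof of (i)

**Step 1: decay of the gap.** By Lemma 3.4(c), no tie occurs and $s_n^2\le\Delta_n-\Delta_{n+1}$. In particular, $\sum_{k\ge n}s_k^2\le\Delta_n$. From (9) and $\mu\le2\rho$,
$$\mu(x_n)^2\le4K(\Delta_n-\Delta_{n+K}).\tag{10}$$
Together with (4), this gives
$$\Delta_n-\Delta_{n+K}\ge\frac KB\min(\Delta_n,1)^2.$$
Hence $\Delta_{n_0}\le1$ for $n_0=K\lceil B\Delta_0/K\rceil\le B(1+\Delta_0)$. Whenever $\Delta_n\le1$ we also get, with $1/0=\infty$,
$$\frac1{\Delta_{n+K}}\ge\frac1{\Delta_n}+\frac KB.\tag{11}$$
So $1/\Delta_{n_0+j}\ge1+\lfloor j/K\rfloor K/B\ge j/B$, and therefore
$$\Delta_n\le\frac{2B}n\qquad\text{for }n\ge2B(1+\Delta_0).\tag{12}$$

**Step 2: the three rates.** Lemma 3.5 shows that $\mathcal F\neq\emptyset$. If $\varepsilon_n>4$, the three bounds are trivial because all vectors involved have unit length.

Otherwise $n\ge64K^2B(1+\Delta_0)/w^2$. Then $d(x_n,\mathcal F)^2\le\Delta_n\le\varepsilon_n$ by Lemma 3.5 and (12). Put
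$$L=\Big\lfloor\frac{w^2n}{64KB}\Big\rfloor\ge\frac{w^2n}{128KB},\qquad m=n-LK\ge\frac n2,\qquad\delta=\frac{4B}n.$$
We have $\Delta_m\le\delta$ by (12), and $16KL\delta\le w^2$. Lemma 3.6 gives
$$\rho(x_n)\le\frac{160K^2B}{wn}\le\frac Cn,\qquad\|x_{n+K}-x_n\|^2\le\frac{2^{20}K^4B^3}{w^4n^3}\le\frac{C^3}{n^3}.$$

**Step 3: convergence of the sequence.** If $\Delta_n=0$, then $x_n\in\mathcal F$ and the sequence is constant from then on. Suppose $0<\Delta_n\le1$, and choose $z\in\mathcal F$ with $\|x_n-z\|^2\le\Delta_n$. Lemma 3.4(a) with $y'=z$ gives, for all $k$,
$$\|x_k-z\|^2\ge(1-s_k/w)\,\|x_{k+1}-z\|^2.$$
Let $L=\lfloor w^2/(16K\Delta_n)\rfloor$. The $LK$ steps starting at $x_n$ have total length at most $w/4$. Hence $\|x_k-z\|^2\le\frac43\Delta_n$ for $n\le k\le n+LK$. The following sweep has length at most $\sqrt{K\Delta_n}$. With $n'=n+(L+1)K$, we obtain
$$\|x_k-x_n\|\le4\sqrt{K\Delta_n}\qquad\text{for }n\le k\le n'.$$
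By (11), $\Delta_{n'}\le\Delta_n/(1+\theta)$, where $\theta=w^2/(16B)\le1$. Repeating the argument from $n'$ and summing gives, for all $k\ge n$,
$$\|x_k-x_n\|\le\frac{4\sqrt{K\Delta_n}}{1-(1+\theta)^{-1/2}}\le\frac{16\sqrt{K\Delta_n}}\theta\le C\sqrt{\Delta_n}.$$
Since $\Delta_n\to0$, the sequence is Cauchy, and its limit $x_\infty$ lies in $\mathcal F$. Using the trivial bound $2$ when $\Delta_n>1$, and then Lemma 3.5, we get for every $n$
$$\|x_n-x_\infty\|\le C\min(\Delta_n,1)^{1/2}\le C\sqrt{6/\gamma}\;d(x_n,\mathcal F).\tag{13}$$
This proves (i).

#### Proof of (ii)

For $z\in\mathcal F$, let $\mathcal O_z=\{t\,hz:\ t>0,\ h\in G\}$. We have $\operatorname{cap}(z)=1$, since $\|e^Hz\|^2\ge1+2\langle Hz,z\rangle=1$. Conversely, by (3), a nonzero vector of minimal norm in its $G$-orbit is a positive multiple of a point of $\mathcal F$. So the infimum defining $\operatorname{cap}(x_0)$ is attained if and only if $x_0\in\mathcal O_z$ for some $z\in\mathcal F$. By Lemma 3.4(b), each $\mathcal O_z$ contains either all the iterates or none.

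**Lemma A.1.** *For $z\in\mathcal F$, the set $\mathcal Y_z=\{y\in\mathcal O_z:\|y\|=1,\ \Delta(y)\le1\}$ is compact, and there is $\kappa\geq1$ such that $\Delta(y)\le\kappa\mu(y)^2$ on $\mathcal Y_z$.*

*Proof.* Let $\mathcal N$ be the orthogonal complement of $\{A\in\mathcal H:Az=0\}$ in $\mathcal H$. Write a given point of $Gz$ as $Oe^Hz$, with $O\in U$, $H\in\mathcal H$ and $\|H\|$ minimal. If $A\in\mathcal H$ and $Az=0$, then $Oe^He^{tA}$ maps $z$ to the same point. So the function $t\mapsto\operatorname{tr}\log^2(e^{tA}e^{2H}e^{tA})$ is minimal at $0$. Its derivative there is $8\operatorname{tr}(AH)$, which shows that $H\in\mathcal N$.

Put $\varphi(H)=\|e^Hz\|^2-1$. The unit vectors of $\mathcal O_z$ are thus the vectors
$$y=\frac{Oe^Hz}{\sqrt{1+\varphi(H)}},\qquad O\in U,\ H\in\mathcal N,$$
and they satisfy $\Delta(y)=\log(1+\varphi(H))$.

Since $e^{2t}-1-2t\ge t^2$ for $|t|\le1$, there is $\sigma>0$ with
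$$\varphi(H)\ge\|Hz\|^2\ge\sigma\|H\|_{\rm op}^2\qquad\text{for }H\in\mathcal N,\ \|H\|_{\rm op}\le1.$$
Convexity of $t\mapsto\varphi(tH)$ gives $\varphi(H)\ge\sigma\|H\|_{\rm op}$ for the remaining $H\in\mathcal N$. So $\{H\in\mathcal N:\varphi(H)\le e-1\}$ is compact, and hence so is $\mathcal Y_z$.

On this set of $H$, we have $\|H\|_{\rm op}^2\le\kappa_1\varphi(H)$ for a constant $\kappa_1$. By convexity again,
$$\varphi(H)\le2\langle He^Hz,e^Hz\rangle=2(1+\varphi(H))\langle OHO^\top y,y\rangle\le\kappa_2\|H\|_{\rm op}\,\mu(y)$$
for a constant $\kappa_2$, because $OHO^\top\in\sum_i\mathcal H_i$. Therefore $\Delta(y)\le\varphi(H)\le\kappa_1\kappa_2^2\,\mu(y)^2$. ∎

If $x_0\in\mathcal O_z$, then $x_n\in\mathcal Y_z$ for $n\ge n_0$. Lemma A.1 and (10) give $\Delta_{n+K}\le(1-\frac1{4K\kappa})\Delta_n$. Part (ii) now follows from (13).

#### Proof of (iii)

The upper bounds are in (i). For large $n$, Lemma 3.5 and (4) give
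$$\|x_n-x_\infty\|^2\ge d(x_n,\mathcal F)^2\ge\gamma\Delta_n/6,\qquad\rho(x_n)\ge\mu(x_n)/2\ge\gamma\Delta_n/4.$$
So it suffices to prove that $\Delta_n=\Omega(1/n)$.

Let $z=x_\infty$ and $r_n=d(x_n,\mathcal O_z)$. By hypothesis, no iterate lies in $\mathcal O_z$. The operator $S$ of Lemma 3.4(b) preserves $\mathcal O_z$. This fact and (13) give
$$r_n\le e^{s_n/w}\,r_{n+1},\qquad r_n\le\|x_n-z\|\le C\sqrt{\Delta_n}.\tag{14}$$

**Step 1: $\Delta_n$ is comparable to $r_n^2$.** Fix a large $n$. Take a sequence in $\mathcal O_z$ whose distance to $x_n$ tends to $r_n$, and normalize it. This gives unit vectors $y_j\in\mathcal O_z$ with $\limsup_j\|x_n-y_j\|\le2r_n$. They are eventually close to $z$, so they lie in $\mathcal Y_z$ by Lemma 3.5. Since $\mathcal Y_z$ is compact and does not contain $x_n$, we have $r_n>0$.

Lemmas 3.5 and A.1 and the Lipschitz bound on $\mu$ give
$$d(x_n,\mathcal F)\le\|x_n-y_j\|+\sqrt\kappa\,\mu(y_j)\le(1+2\sqrt\kappa)\|x_n-y_j\|+\sqrt\kappa\,\mu(x_n).$$
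Hence $\Delta_n\le\kappa'(\mu(x_n)^2+r_n^2)$ for all large $n$, with a constant $\kappa'\ge1$. By (10),
$$\Delta_{n+K}\le\Big(1-\frac1{4K\kappa'}\Big)\Delta_n+r_n^2.$$
By (14) and $s_n\to0$, we have $r_n^2\le(1+o(1))\,r_{n+K}^2$. The ratios $R_n=\Delta_n/r_n^2$ therefore satisfy
$$R_{n+K}\le(1+o(1))\Big[\Big(1-\frac1{4K\kappa'}\Big)R_n+1\Big],$$
so they are bounded. Thus there are $n_1$ and $M$ such that
$$0<\Delta_n\le\min(1,Mr_n^2)\qquad\text{for all }n\ge n_1.$$

**Step 2: the gap decreases slowly.** Suppose that $n_1\le n\le N$ and $(N-n)\Delta_n\le1$. By Cauchy–Schwarz, $\sum_{k=n}^{N-1}s_k\le1$. Then (14) gives $r_N\ge e^{-1/w}r_n$, and hence
$$\Delta_N\ge r_N^2/C^2\ge c\,\Delta_n,\qquad c=\min\Big(1,\frac{e^{-2/w}}{MC^2}\Big).\tag{15}$$

Now let $N>\max(n_1,1/\Delta_{n_1})$, and suppose $\Delta_N<1/N$. Let $n\in(n_1,N]$ be the first index with $\Delta_n<1/N$. Applying (15) to the pairs $(n-1,n)$ and $(n,N)$ gives $\Delta_N\ge c^2\Delta_{n-1}\ge c^2/N$. So $\Delta_N\ge c^2/N$ for all large $N$, which proves (iii).

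#### Proof of (iv)

By Lemmas 3.3 and 3.4(b), a step without a tie preserves zero capacity. Lemma 3.5 with $\Delta(x_n)=\infty$ gives the bound.

#### Proof of (v)

We use the notation of Appendix A.1. Let $\|x\|=1$ and $\operatorname{cap}(x)=0$. Apply (6) along a minimizing sequence, and pass to a subsequence on which $J$ is constant and $O$ converges. This shows that
$$x\in U\cdot\operatorname{span}\{\xi_j:j\in J\}$$
for some nonempty unbalanced $J$. There are finitely many such $J$. It therefore suffices to show that each of these sets lies in a proper algebraic subset of $\mathbb C^d$.

Fix $J$, put $D=D_J$, and let $W\subset\mathbb C^d$ be the sum of the eigenspaces of $D$ with positive eigenvalue. It contains $\xi_j$ for $j\in J$. The complexification $\mathfrak g_{\mathbb C}$ is closed under adjoints, and its skew-Hermitian part is $\mathfrak k=[\mathcal H,\mathcal H]+\mathrm i\mathcal H$. Let $\Gamma$ be the connected group of unitary matrices with Lie algebra $\mathfrak k$. Like every connected Lie subgroup of a unitary group, $\Gamma$ is the product of a central subgroup and a compact semisimple subgroup. The central factor commutes with $\mathrm iD\in\mathfrak k$, so it fixes $W$. The orbit $\mathcal X=\Gamma W$ is therefore a compact submanifold of the Grassmannian.

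The map $A\mapsto[D,A]$ on $\mathfrak g_{\mathbb C}$ is diagonalizable with real eigenvalues. An eigenvector with nonnegative eigenvalue maps $W$ into itself. An eigenvector $A$ with negative eigenvalue equals $(A-A^*)+A^*$, where $A-A^*\in\mathfrak k$ and $A^*$ maps $W$ into itself. Thus $\mathfrak g_{\mathbb C}$ and $\mathfrak k$ generate the same tangent vectors at $W$, and by conjugation at every point of $\mathcal X$.

It follows that $\mathcal X$ is a compact complex submanifold. It is also invariant under $\exp\mathfrak g_{\mathbb C}$, and hence under $G$. By Chow's theorem, a compact complex submanifold of a projective space is algebraic. Projection along a projective variety maps algebraic sets to algebraic sets, so
$$\mathcal Z=\bigcup_{W'\in\mathcal X}W'$$
is an algebraic subset of $\mathbb C^d$. It contains $U\cdot\operatorname{span}\{\xi_j:j\in J\}$.

It remains to see that $\mathcal Z\ne\mathbb C^d$. Let $z\in\mathcal F$. If $z\in VW$ with $V\in\Gamma$, then $z^*VDV^*z>0$. But $VDV^*\in\mathrm i\mathfrak k=\mathcal H+\mathrm i[\mathcal H,\mathcal H]$. The form $A\mapsto z^*Az$ vanishes on $\mathcal H$ by (3), and on $\mathrm i[\mathcal H,\mathcal H]$ because $z$ is real and commutators of symmetric matrices are skew-symmetric. Hence $z\notin\mathcal Z$. ∎

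### A.6 Proofs for Section 4

**Proof of (5).** Here $\mathcal H=\mathcal D$ consists of the entrywise multiplications by $a_i+b_j$ with $\sum_ia_i=\sum_jb_j=0$, and $U$ is trivial. A set $J$ of entries is unbalanced exactly when it supports no probability matrix with uniform marginals.

For such a $J$, the weighted form of Hall's theorem gives a set $I$ of rows whose entries in $J$ all lie in a set $I'$ of columns with $|I|/p>|I'|/q$. The difference is at least $1/\Lambda$, where $\Lambda=\operatorname{lcm}(p,q)$. Define $D_J$ by
$$a_i=\Lambda\Big(\frac{|I|}p-\mathbf 1_I(i)\Big),\qquad b_j=\Lambda\Big(\mathbf 1_{I'}(j)-\frac{|I'|}q\Big).$$
Then $a_i+b_j\ge1$ on $J$, and we may take $R=2\Lambda$ in Appendix A.1. This proves the bound on $\gamma$.

For the bound on $\Delta$, the AM–GM inequality gives $\|e^HX\|^2\ge pq\min X_{ij}^2$, while $\|X\|^2\le pq\max X_{ij}^2$. ∎

**Proof of Corollary 4.1.** Each $H\in\mathcal H$ is diagonal, and its entries $h_j$ satisfy $\sum_j\pi^*_jh_j=0$. By Jensen's inequality,
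$$\|e^Hx_0\|^2\ge\sum_{j:\,\pi_j^*>0}\pi_j^*\,\frac{\pi_{0,j}}{\pi_j^*}\,e^{2h_j}\ge e^{-\mathrm{KL}(\pi^*\|\pi_0)}.$$
So $\Delta(x_0)\le\mathrm{KL}(\pi^*\|\pi_0)<\infty$. Let $y=\mathcal P_{g_i}(x_n)$, whose entrywise square has $i$-th marginal $\nu_i$. The $\ell_1$ error of the $i$-th marginal of $\pi_n$ is at most
$$\sum_j|x_{n,j}^2-y_j^2|\le\|x_n-y\|\,\|x_n+y\|\le2\rho(x_n).$$
Theorem 3.7(i) completes the proof. ∎
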